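# Learning-Rate Transfer across LoRA Optimizers and Initialization Directions in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA optimizers often perform alike once their learning rates are tuned. We prove such a tie in a solvable model, identify the learning rates that produce it, and show that it occurs at the statistical optimum. The model is one $d\times d$ layer with an isotropic quadratic loss, a fixed-rank target with distinct singular values, and additive Gaussian gradient noise. We let $d\to\infty$ with a sample budget of order $d\log d$. Training starts from small balanced factors whose squared overlap with the target is $d^{-\gamma+o(1)}$, where $0<\gamma\le1$, and ends with a short cooldown. We compute the limiting loss for a class of momentum-free optimizers that includes SGD, Muon, Riemannian-preconditioned LoRA and LoRA-Muon. As the initial amplitude and the cooldown learning rate tend to zero, their loss–learning-rate curves become one curve under an explicit change of variable. Its minimum matches a lower bound for every algorithm that observes only factor gradients, taken over tasks with the same overlaps with the initialization. This gives an optimal learning rate in closed form across optimizers, initialization directions and horizons.

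## 1 Introduction

LoRA (Hu et al., 2022) trains a low-rank product added to frozen weights. Its variants choose the initial directions (Meng et al., 2024; Wang et al., 2024) or change the optimizer (Zhang & Pilanci, 2024; Cesista et al., 2026). Learning-rate tuning removes much of the reported difference between variants (Lee et al., 2026). Anonymous (2027), the starting point of this paper, found nine of ten initialization–optimizer pairs within one accuracy point after tuning. That work proves a conditional transfer theorem for large initial amplitudes, with the optimizer, directions and horizon fixed. It leaves a fuller treatment of optimizer and direction changes open. The experiments also raise a more basic question: could a better optimizer break the tie?

We settle both questions for noisy low-rank matrix factorization in high dimension, with small balanced initializations that are weakly aligned with the target. Gradient noise drives the adapter to a size that does not depend on its initial amplitude. Its supports then rotate at a speed $\omega_*$ set by the optimizer and the learning rate. Within the momentum-free class of Section 2.3, this speed is the only property of the optimizer that affects which target components are learned. Under the assumptions of Section 2, our contributions are:

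- **One loss curve.** Let $\tau$ be the normalized sample budget. A component with singular value $\lambda$ is learned if $\lambda>\omega_*/2+\gamma/(2\tau\omega_*)$, and is missed under the reverse inequality (Theorem 1).
- **The value of an initialization.** No algorithm using factor gradients learns a component with $\lambda<\sqrt{\gamma/\tau}$ on a random task with the given overlaps (Theorem 2). Any memory, preconditioner or schedule is allowed.
- **Learning-rate transfer.** Matching $\omega_*$ transfers the whole limiting curve between optimizers, and $\omega_*=\sqrt{\gamma/\tau}$ attains the lower bound. At response order $p$, the optimal normalized learning rate is $2(\gamma/4\tau)^{(3-p)/4}$ (Theorem 3).

## 2 Preliminaries: LoRA with Noisy Gradients

### 2.1 Task and Sample Budget

Let $B\in\mathbb R^{d\times r}$, $A\in\mathbb R^{r\times d}$ and $X=BA$. The initial product is subtracted from the frozen weight, so the weight displacement is $X-X_0$. The loss is

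$$\mathcal L=\tfrac12\|X-X_0-\Delta_*\|_F^2,\qquad \Delta_*=\sum_{j=1}^k\lambda_ju_jv_j^\top. \tag{1}$$

The matrices $U_*=[u_j]$ and $V_*=[v_j]$ have orthonormal columns. The ranks $k\le r$ and the values $\lambda_1>\dots>\lambda_k>0$ are fixed as $d\to\infty$. At each step the optimizer receives

$$G_B=GA^\top,\qquad G_A=B^\top G,\qquad G=X-X_0-\Delta_*+\sigma Z,$$

where $Z$ is a fresh matrix of independent $N(0,1)$ entries.

One step advances *time* by $h:=1/(\sigma^2d)$. We assume $d^{-C}\le h\le d^{-1/C}$ for some constant $C$. A run uses a constant learning rate until time $\tau\log d$. It then multiplies that rate by $\vartheta\in(0,1]$ for a *cooldown* of duration $\sqrt{\log d}$. If $\sigma^2=\sigma_0^2/(\text{batch size})$, the run uses $(\tau+o(1))\sigma_0^2d\log d$ samples.

### 2.2 Initialization Amplitude and Alignment

We take $B_0=aU_0$ and $A_0=aV_0^\top$, where $a>0$ is fixed and $U_0,V_0$ have orthonormal columns. The initialization has *alignment exponent* $\gamma\in(0,1]$ if

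$$\chi:=\max\{\|U_*^\top U_0\|_2,\|V_*^\top V_0\|_2\}\le d^{-\gamma/2+o(1)}$$

and, when $\gamma<1$,

$$\sigma_k(U_*^\top U_0+V_*^\top V_0)\ge d^{-\gamma/2-o(1)}. \tag{2}$$

Here $\sigma_k$ is the $k$th singular value. Uniformly random directions have $\gamma=1$ with probability tending to one. A smaller exponent means more informative directions.

### 2.3 Spectral Optimizers

Set $P=B^\top B$, $Q=AA^\top$, $U=BP^{-1/2}$ and $V=A^\top Q^{-1/2}$. Define $H_B=\sqrt h\,GV$ and $H_A=\sqrt h\,G^\top U$. A *spectral optimizer* makes the simultaneous update

$$B^+=B-\sqrt h\,H_BK(Q,H_B^\top H_B),\qquad (A^+)^\top=A^\top-\sqrt h\,H_AK(P,H_A^\top H_A). \tag{3}$$

The $r\times r$ matrix $K$ is a smooth function of two positive definite matrices and does not depend on $d$. We require $K(Q,I)=Q^{1/2}\omega(Q)$ for a smooth scalar function $\omega>0$ such that

$$\omega(x)\text{ is nonincreasing},\qquad x\,\omega(x)\text{ is nondecreasing}. \tag{4}$$

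We write $\omega=\zeta\varphi$, where $\zeta$ is the *normalized learning rate*. The choice $\varphi(x)=x^{(p-1)/2}$ corresponds to response order $p$ in Anonymous (2027). It satisfies (4) exactly when $-1\le p\le1$. Substituting $G_B=h^{-1/2}H_BQ^{1/2}$ gives Table 1.

Table 1: Spectral optimizers with learning rate $\eta$. Here $\operatorname{msign}(H)=H(H^\top H)^{-1/2}$ and $\varrho\ge0$.

| Optimizer | $B-B^+$ | $\varphi(x)$ | $\eta$ |
|---|---|---|---|
| SGD | $\eta G_B$ | $1$ | $\zeta h$ |
| Spectral power $p\in[0,1]$; Muon is $p=0$ | $\eta G_B(G_B^\top G_B)^{(p-1)/2}$ | $x^{(p-1)/2}$ | $\zeta h^{(1+p)/2}$ |
| Riemannian preconditioning | $\eta G_B(Q+\varrho I)^{-1}$ | $(x+\varrho)^{-1}$ | $\zeta h$ |
| LoRA-Muon | $\frac\eta2\operatorname{msign}(G_BQ^{-1/2})Q^{-1/2}$ | $x^{-1}$ | $2\zeta\sqrt h$ |

The equation $\omega(x)=2x$ has a unique positive solution $x_*$. We call

$$\omega_*:=\omega(x_*)=2x_*$$

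the *equilibrium rotation speed*. At response order $p$, it equals $2(\zeta/2)^{2/(3-p)}$.

## 3 How the Optimizer Sets the Trajectory

In this section we assume $a^2<\min\{x_*,\lambda_k\}$. A quantity is *small* if it is $O(d^{-\delta})$ for some $\delta>0$. "With high probability" means with probability tending to one.

### 3.1 Effective Dynamics

The adapter fits $M:=\Delta_*+X_0$. Put $\lambda_j=a^2$ for $k<j\le k+r$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{k+r})$.

The frames $[U_*,U_0]$ and $[V_*,V_0]$ are orthonormal up to $O(\chi)$. Singular subspaces separated by a fixed gap move by at most a constant times the size of a perturbation (Wedin, 1972). Hence $M=\hat U\hat\Lambda\hat V^\top$ for orthonormal frames $\hat U,\hat V$ within $O(\chi)$ of these two. Here $\hat\Lambda=\Lambda+O(\chi)$, and its first $k$ rows and columns vanish off the diagonal.

Let $b=\hat U^\top B$, $c=\hat V^\top A^\top$ and $z=(b,c,P,Q)$. We call $z_j=(b_j,c_j)$ *row $j$*, and regard $z$ as a piecewise constant function of time. With $\operatorname{sym}S=S+S^\top$, define a vector field $f$ by

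$$\begin{aligned}
\dot b&=(\Lambda c-bQ)\,\omega(Q),&\dot P&=\operatorname{sym}\big[(b^\top\Lambda c-PQ)\,\omega(Q)\big]+Q\,\omega(Q)^2,\\
\dot c&=(\Lambda b-cP)\,\omega(P),&\dot Q&=\operatorname{sym}\big[(c^\top\Lambda b-QP)\,\omega(P)\big]+P\,\omega(P)^2.
\end{aligned}\tag{5}$$

During the cooldown, $\omega$ is replaced by $\vartheta\omega$.

**Lemma 1 (Effective dynamics).** *Stop the run when $P$ or $Q$ leaves a fixed compact set of positive definite matrices. With high probability, on every interval $[s,t]$ of length at most one, the error $z(t)-z(s)-\int_s^tf(z)$ is small. For $j\le k$, its row-$j$ component is*

$$O\Big(d^{-\delta}\sup_{[s,t]}|z_j|+d^{-1/2}\log d\Big)$$

*for some $\delta>0$.*

### 3.2 Equilibria

If $P=Q$ is diagonal, $b=c$, and each row and column of $b$ has at most one nonzero entry, then (5) decouples by columns. Let $x$ be a diagonal entry of $P$. Let $\sqrt y$ be the entry of $b$ in that column, and $\lambda$ the singular value of its row. Then

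$$\dot y=2\omega(x)(\lambda-x)y,\qquad \dot x=2\omega(x)\big(\lambda y-F(x)\big),\qquad F(x):=x^2-\tfrac12x\,\omega(x). \tag{6}$$

**Lemma 2 (One column).** *Consider (6) with $x>0$ and $y\ge0$. The region $x\ge x_*$ is invariant.*

1. *If $\lambda<x_*$ or $y(0)=0$, then $(x,y)\to(x_*,0)$ exponentially.*
2. *If $\lambda>x_*$, $x(0)\ge x_*$ and $y(0)>0$, then $(x,y)\to(\lambda,\lambda-\omega(\lambda)/2)$ exponentially, uniformly on compact sets of such initial states.*
3. *Let $\lambda>x_*$ and $g=2\omega_*(\lambda-x_*)$. There is $y_0>0$ such that, if $x(0)=x_*$ and $0<y(0)<y_0$, then $y(t)\asymp y(0)e^{gt}$ and $x-x_*=O(y)$ until $y$ reaches $y_0$.*

If $m=0$ or $\lambda_m>x_*$, the system has an equilibrium $z^{(m)}$ with $m$ learned components. It is given by $P=Q=\operatorname{diag}(x_1,\dots,x_r)$, where $x_i=\lambda_i$ for $i\le m$ and $x_i=x_*$ otherwise. Set $\beta_i^2=x_i-\omega(x_i)/2$ with $\beta_i\ge0$, so that $\beta_i=0$ for $i>m$. The only nonzero entries of $b$ and $c$ are $b_{ii}=c_{ii}=\beta_i$ for $i\le m$. We call $P$, $Q$ and the first $m$ rows the *active variables*.

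**Lemma 3 (Stability).** *Set all rows after the $m$th to zero. The linearization $L_m$ of (5) at $z^{(m)}$ in the active variables satisfies $\sup_{t\ge0}\|e^{tL_m}\|<\infty$.*

This lemma lets us follow the dynamics for time $\tau\log d$. A generic Gronwall estimate over that time would lose a factor $d^{C\tau}$.

### 3.3 The Limiting Loss

Define the growth exponents and the threshold

$$g_j:=2\omega_*\lambda_j-\omega_*^2,\qquad \lambda_{\rm c}:=\frac{\omega_*}2+\frac{\gamma}{2\tau\omega_*}. \tag{7}$$

Thus $\lambda_j>\lambda_{\rm c}$ is equivalent to $g_j\tau>\gamma$.

**Theorem 1 (Limiting loss).** *In the setting of Section 2, use a spectral optimizer and an initialization with alignment exponent $\gamma$ and $a^2<\min\{x_*,\lambda_k\}$. Suppose no $\lambda_j$ equals $\lambda_{\rm c}$, and let $m=\#\{j:\lambda_j>\lambda_{\rm c}\}$. As $d\to\infty$, the final loss converges in probability to*

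$$\frac12\sum_{m<j\le k}\lambda_j^2+\frac{ra^4}2+\frac\vartheta2\sum_{j\le m}\lambda_j\omega(\lambda_j)+\frac{r-m}2x_\vartheta^2, \tag{8}$$

*where $x_\vartheta$ solves $\vartheta\omega(x)=2x$. The last three terms vanish as $a,\vartheta\to0$.*

The term $ra^4/2$ appears because noise erases $X_0$ from the adapter while $X_0$ remains subtracted from the frozen weight.

**Proposition 1 (One effective learning rate).** *Under the same assumptions, fix $0<\theta<\tau$ with $g_1\theta<\gamma$. At time $\theta\log d$, with high probability, $P,Q=x_*I+o(1)$. In the next step, every principal angle through which either support turns is $(1+o(1))\sqrt h\,\omega_*$, and $\|X^+-X\|_F=(1+o(1))\sqrt{rh/2}\,\omega_*^2$.*

At initialization, the weight step scales as $\zeta a^{1+p}$ and the rotation as $\zeta a^{p-1}$. One learning rate therefore cannot match both across amplitudes (Anonymous, 2027). On the plateau described by Proposition 1, both are functions of $\omega_*$.

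## 4 Tuned Performance and Initial Alignment

A *factor-gradient algorithm* chooses each factor pair, of inner dimension $r$, by any measurable rule from the earlier factor gradients and independent randomness. This includes Adam, momentum methods and algorithms with unlimited computation and memory. The next lemma bounds how quickly any such algorithm can align its supports with the target.

**Lemma 4 (Alignment speed limit).** *Let the target be a fixed matrix plus $\lambda uv^\top$. Suppose $u,v$ are independent Gaussian vectors with covariances at most $\nu I$ and $\mathbb E|u|^2,\mathbb E|v|^2\le1$. Let $\Pi,\Pi'$ be orthogonal projectors of rank at most $2r$, chosen by a factor-gradient algorithm after $n$ steps. Then*

$$\mathbb E\big(|\Pi u|^2+|\Pi'v|^2\big)\le\big(1+h\lambda^2\nu^2d^2\big)^n\Big(|\mathbb Eu|^2+|\mathbb Ev|^2+2r\nu+\frac{2r}d\Big)+2r\nu .$$

A lower bound must exclude algorithms that already know the answer. We therefore draw independent uniform orthogonal matrices $O,O'$ subject to $OU_0=U_0$ and $O'V_0=V_0$, and use the *rotated task* $O\Delta_*O'^\top$. It has the same singular values and the same overlaps with the initialization as $\Delta_*$.

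**Theorem 2 (Lower bound for all optimizers).** *Suppose that, for each $j\le k$,*

$$|U_0^\top u_j|^2+|V_0^\top v_j|^2\le d^{-\gamma_j+o(1)},\qquad 0<\gamma_j\le1 .$$

*Start from any factors with $\operatorname{col}B_0\subseteq\operatorname{col}U_0$ and $\operatorname{row}A_0\subseteq\operatorname{col}V_0$. Run any factor-gradient algorithm on the rotated task for $T$ steps, where $hT\le(\tau+o(1))\log d$. With high probability,*

$$\mathcal L\ge\frac12\sum_{j\le k:\ \lambda_j^2\tau<\gamma_j}\lambda_j^2-o(1). \tag{9}$$

*If the algorithm commutes with orthogonal changes of input and output coordinates, then (9) holds for $\Delta_*$ itself.*

The theorem allows every amplitude, including vanilla LoRA with $B_0=0$. Its proof does not use the bounds on $h$.

## 5 Learning-Rate Transfer across Optimizers and Directions

### 5.1 The Transfer Rule

Let $\Phi$ be the limit of (8) as $a,\vartheta\to0$:

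$$\Phi=\frac12\sum_{j\le k}\lambda_j^2\,\mathbf 1\Big\{\lambda_j<\frac{\omega_*}2+\frac\gamma{2\tau\omega_*}\Big\}.$$

As in Theorem 1, we exclude learning rates at which some $\lambda_j$ equals the threshold.

**Theorem 3 (Transfer and optimality).** *In the setting of Section 2, consider spectral optimizers and an initialization with alignment exponent $\gamma$. Put $\omega^\circ=\sqrt{\gamma/\tau}$.*

1. *Two optimizers have the same $\Phi$ whenever their learning rates give the same $\omega_*$. Between response orders $p$ and $p'$, this means*
$$\zeta'/2=(\zeta/2)^{(3-p')/(3-p)}.$$
2. *At $\zeta^\circ=\omega^\circ/\varphi(\omega^\circ/2)$, the value $\Phi$ equals the limiting lower bound in (9) with $\gamma_j=\gamma$. At response order $p$,*
$$\zeta^\circ=2\Big(\frac{\gamma}{4\tau}\Big)^{(3-p)/4}. \tag{10}$$
3. *Every other learning rate has $\lambda_{\rm c}>\omega^\circ$. It gives a strictly larger $\Phi$ on every task with a singular value in $(\omega^\circ,\lambda_{\rm c})$.*

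The optimal rate does not depend on the target spectrum. It scales as $(\gamma/\tau)^{1/2}$ for SGD, $(\gamma/\tau)^{3/4}$ for Muon and $\gamma/\tau$ for LoRA-Muon. Better-aligned directions therefore call for smaller learning rates. By Proposition 1, these scalings express one rule: over $T$ steps, the supports should turn on the plateau by $\sqrt{\gamma\log d/T}$ radians per step.

The tuned loss depends on the initialization and the budget only through $\gamma/\tau$. An initialization with exponent $\gamma$ is thus worth exactly a factor $1/\gamma$ in data relative to random directions, whichever spectral optimizer is used.

### 5.2 Matching the Initial Update Can Fail

Matching the initial weight step holds $\zeta a^{1+p}$ fixed. Anonymous (2027) justifies this rule for large amplitudes and a fixed horizon. In the present regime it can prevent learning.

For fixed $p>-1$, decreasing $a$ under this rule sends $\omega_*$ to infinity. Transferring an SGD rate $\zeta$ to LoRA-Muon by the same rule gives $\zeta'=\zeta a^2$ and $x_*=a\sqrt{\zeta/2}$, so $\omega_*\to0$ as $a\to0$. In both cases $a^2<x_*$ for all sufficiently small $a$, and $\lambda_{\rm c}\to\infty$. Theorem 1 then gives $m=0$.

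## 6 Conclusion

In the Gaussian model, the equilibrium rotation speed determines which components a spectral optimizer learns from a small, weakly aligned initialization. Matching this speed transfers the limiting loss curve between optimizers. Tuning it attains the best loss that factor gradients permit. The initial directions still matter, through the logarithm of their overlap with the target.

## A Related Work

**LoRA dynamics and optimizers.** Xu et al. (2025) study noiseless LoRA gradient flow for matrix factorization, and Zhang et al. (2025) analyze gradient-based initialization. The optimizers in Table 1 are momentum-free forms of those of Jordan et al. (2024), Dong & Sawin (2026), Zhang & Pilanci (2024) and Cesista et al. (2026).

**Learning-rate transfer.** The response order and the distinction between weight step and support rotation come from Anonymous (2027). Other transfer results vary the width (Hayou, 2026; Sakai & Imaizumi, 2026) or the rank (Chen et al., 2026). Using an equilibrium rotation rate to compare optimizers is an idea from work on scale-invariant weights with weight decay (Kosson et al., 2024); see also Graldi et al. (2026). Here the loss itself supplies the restoring force, and we identify the statistically optimal rate.

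**High-dimensional SGD.** Finite-dimensional limits with a noise correction are standard (Ben Arous et al., 2022). Wang et al. (2018) derive them for online subspace estimation. Their equations contain the same competition between a linear signal term and a quadratic noise term as (7), and they show that two such algorithms are asymptotically equivalent. Ben Arous et al. (2025) prove stepwise recovery on the $\log d$ time scale for gradient flow and small-step SGD in quadratic networks. Passage through successive saddles under weak noise is studied by Bakhtin (2011). Theorem 1 treats a class of matrix-preconditioned and nonlinear updates, at learning rates where noise changes the growth exponents.

**Adaptive lower bounds.** Bounds on the growth of overlap underlie lower bounds for PCA queries (Simchowitz et al., 2018), matrix sensing (Kacham & Woodruff, 2023) and ridge bandits (Rajaraman et al., 2023). Lemma 4 follows this strategy, using a Gaussian posterior calculation in the spirit of the van Trees inequality (Gill & Levit, 1995). Its exact exponent and its dependence on the initialization are what allow the match in Theorem 3.

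## B Proofs

Constants $C$ do not depend on $d$. The exponent $\delta$ in a small quantity may decrease finitely many times.

### B.1 Proofs for Section 3

**Proof of Lemma 1.** Condition on the past, and write

$$H_B=\bar H+ZV/\sqrt d,\qquad \bar H=\sqrt h\,(X-M)V,\qquad \|\bar H\|_F=O(\sqrt h).$$

The probability that $\|H_B^\top H_B-I\|_2>1/2$ is exponentially small in $d$, and there are polynomially many steps. We may therefore multiply $K$ by a smooth cutoff in its second argument that equals one on $\|\Gamma-I\|_2\le1/2$ and vanishes outside $\|\Gamma-I\|_2\le3/4$. The maps $H\mapsto K(Q,H^\top H)$ and $\Psi(H):=HK(Q,H^\top H)$ are then bounded and Lipschitz, uniformly in $d$. Also, $\Psi$ is odd.

Let $e$ be a unit vector determined by the past, and put $H_\theta=\theta\bar H+ZV/\sqrt d$. By oddness,

$$\mathbb E\,e^\top\Psi(H_B)=\int_0^1\mathbb E\Big[e^\top\bar H\,K+e^\top H_\theta\,DK\big[\operatorname{sym}(H_\theta^\top\bar H)\big]\Big]d\theta,$$

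where $K$ and its derivative in the second argument are evaluated at $(Q,H_\theta^\top H_\theta)$. In $L^4$,

$$H_\theta^\top H_\theta-I=O(h+d^{-1/2}),\quad e^\top H_\theta=O(|e^\top\bar H|+d^{-1/2}),\quad H_\theta^\top\bar H=O(h+\sqrt{h/d}).$$

The Gaussian Poincaré inequality bounds the variance of $K(Q,H_B^\top H_B)$ by $C/d$. Together these estimates give

$$e^\top(B^+-B)=h\,e^\top(M-X)A^\top\omega(Q)-\sqrt{h/d}\;e^\top ZVQ^{1/2}\omega(Q)+\mathcal R, \tag{11}$$

$$|\mathbb E\mathcal R|\le Chd^{-\delta}\big(|e^\top(M-X)V|+d^{-1/2}\big),\qquad \operatorname{Var}\mathcal R\le Chd^{-1-\delta}.$$

Similarly, $(B^+-B)^\top(B^+-B)$ has mean $h(Q\omega(Q)^2+O(d^{-\delta}))$ and variance $O(h^2/d)$.

Apply (11) to the columns of $\hat U$ and of $B$, and argue symmetrically for $A$. The conditional mean of $z^+-z$ is then $h(f(z)+O(d^{-\delta}))$. For $j\le k$,

$$\hat u_j^\top(M-X)A^\top=\hat\Lambda_{jj}c_j-b_jQ,$$

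so the error in the mean of row $j$ is $O(hd^{-\delta}(|z_j|+d^{-1/2}))$.

All martingale increments have variance $O(h/d)$. By Doob's inequality, their partial sums exceed $d^{-1/2}\log d$ on a given unit interval with probability $O(\log^{-2}d)$. A union bound over the $O(\log d)$ intervals completes the proof. ∎

**Proof of Lemma 2.** Change time to remove the factor $2\omega(x)$. All trajectories below keep $x$ in a compact subset of $(0,\infty)$, so this preserves exponential convergence. The function $F$ has the sign of $x-x_*$, which gives the invariance. For $x\ge x_*$, (4) gives $F'(x)\ge2x-\omega(x)/2\ge x$.

(1) Since $\dot x\ge-F(x)$, we have $\liminf x\ge x_*$. Thus $y$ is zero or decays exponentially. The sign of $F$ and $F'(x_*)>0$ then give $x\to x_*$ exponentially.

(2) Put $y_*=F(\lambda)/\lambda=\lambda-\omega(\lambda)/2>0$. The function

$$\mathcal V=\tfrac12(x-\lambda)^2+\lambda(y-y_*\log y)$$

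is proper on $\{x\ge x_*,\,y>0\}$, and $\dot{\mathcal V}=-(x-\lambda)(F(x)-F(\lambda))\le0$. The only invariant subset of $\{x=\lambda\}$ is $(\lambda,y_*)$, so LaSalle's principle gives convergence. The Jacobian there has trace $-F'(\lambda)<0$ and determinant $\lambda y_*>0$. Convergence is therefore exponential and locally uniform.

(3) While $x<\lambda$, the variable $y$ increases. The inequality $\dot x\le\lambda y-x_*(x-x_*)$ then gives $0\le x-x_*\le\lambda y/x_*$. In the original time, $(\log y)'=g-O(y)$. For sufficiently small $y_0$ this is at least $g/2$, and $x<\lambda$ persists. Hence $\int y\,dt=O(y_0)$, which proves the claim. ∎

**Proof of Lemma 3.** Use the coordinates $N_B=P-b^\top b$ and $N_A=Q-c^\top c$. By (5),

$$\dot N_B=\operatorname{sym}\big[(\tfrac12\omega(Q)-N_B)\,Q\,\omega(Q)\big].$$

At $z^{(m)}$ we have $N_B=\omega(Q)/2$ and $\Lambda c=bQ$.

The linearization splits into blocks indexed by a sign $\epsilon=\pm1$ and a pair $i\le l$. Let $y_1,y_2,n$ be the variations of $(b+\epsilon c)_{il}$, $(b+\epsilon c)_{li}$ and $(N_B+\epsilon N_A)_{il}$. A variable belonging to a row after the $m$th is omitted. When $i=l$, we restrict to the invariant subspace $y_1=y_2$. Write $\omega_i=\omega(x_i)$, and set

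$$\pi=\beta_iy_1+\beta_ly_2+n,\qquad \mu=x_i\omega_i+x_l\omega_l,\qquad \kappa=-\frac{\omega_i-\omega_l}{2(x_i-x_l)}\ge0 .$$

Divided differences are read as derivatives when $x_i=x_l$. The derivative of a matrix function at a diagonal matrix multiplies each entry by the corresponding divided difference. The block is therefore

$$\begin{aligned}
\dot y_1&=-\omega_l\big[(x_l-\epsilon x_i)y_1+\epsilon\beta_i\pi\big],\\
\dot y_2&=-\omega_i\big[(x_i-\epsilon x_l)y_2+\epsilon\beta_l\pi\big],\\
\dot n&=-\mu(n+\epsilon\kappa\pi).
\end{aligned}$$

Suppose $\kappa>0$. This vector field is $-\frac12\mathcal D\nabla\mathcal H$, where $\mathcal D=\operatorname{diag}(\omega_l,\omega_i,\mu\kappa)$ and

$$\mathcal H=(x_l-\epsilon x_i)y_1^2+(x_i-\epsilon x_l)y_2^2+n^2/\kappa+\epsilon\pi^2 .$$

The squared $\mathcal D^{-1}$-norm has derivative $-2\mathcal H$, so it suffices to show $\mathcal H\ge0$.

Let $\epsilon=1$ and $D=x_i-x_l\ge0$. The case $D=0$ is immediate. Otherwise, $\beta_i^2-\beta_l^2=D(1+\kappa)$. Applying Cauchy–Schwarz to $\beta_iy_1=\pi-\beta_ly_2-n$ gives

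$$\beta_i^2y_1^2\le\Big(1+\frac{\beta_l^2}D+\kappa\Big)\Big(\pi^2+Dy_2^2+\frac{n^2}\kappa\Big)=\frac{\beta_i^2}D\Big(\pi^2+Dy_2^2+\frac{n^2}\kappa\Big).$$

This is $\mathcal H\ge0$.

Let $\epsilon=-1$ and $S=x_i+x_l$. Cauchy–Schwarz gives

$$\pi^2\le\Big(\frac{\beta_i^2+\beta_l^2}S+\kappa\Big)\Big(Sy_1^2+Sy_2^2+\frac{n^2}\kappa\Big).$$

The first factor equals $1-S^{-1}(x_i\omega_i-x_l\omega_l)/(x_i-x_l)$, which is at most one by (4). Again $\mathcal H\ge0$.

If $\kappa=0$, then $n$ decays exponentially. The same inequalities with $n$ deleted show that the remaining block has a bounded semigroup. The forcing by $n$ is integrable. ∎

**Proof of Theorem 1.** We compare $z$ with decoupled reference solutions of (5). By Lemma 2, their Gram matrices stay in a fixed compact set of positive definite matrices. We apply Lemma 1 on a larger compact set. The estimates below show that the run does not leave it.

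We use two consequences of Gronwall's inequality. First, over a time interval of length $\ell$, initial errors and the errors of Lemma 1 are amplified by at most $Ce^{C\ell}$. Second, consider a linear equation with bounded coefficients and propagator $\mathcal P$. If a path $w$ solves it with integrated error at most $e_n$ on subintervals of $[s+n,s+n+1]$, then

$$|w(t)-\mathcal P(t,s)w(s)|\le C\sum_{0\le n\le t-s}\|\mathcal P(t,s+n)\|\,e_n. \tag{12}$$

Call row $j$ *strong* if $g_j>0$, and *weak* otherwise. Rows $j>k$ are weak. For strong rows define

$$t_j=\frac{\gamma\log d}{g_j},\qquad w_j(t)=d^{-\gamma/2}e^{g_jt/2}=e^{g_j(t-t_j)/2}.$$

The times $t_j$ increase strictly with $j$, and consecutive times differ by a constant multiple of $\log d$.

*(1) Initial phase.* For $j\le k$, we have $z_j(0)=O(\chi)$. Expand the left sides of

$$\hat u_j^\top MV_0=\hat\Lambda_{jj}\hat v_j^\top V_0,\qquad \hat v_j^\top M^\top U_0=\hat\Lambda_{jj}\hat u_j^\top U_0$$

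using $M=\Delta_*+a^2U_0V_0^\top$, and add. This gives

$$b_j(0)+c_j(0)=\frac{a\lambda_j}{\lambda_j-a^2}\big(u_j^\top U_0+v_j^\top V_0\big)+O(\chi^2). \tag{13}$$

Take the reference solution with $P=Q=x(t)I$, with the first $k$ rows zero, and with the last $r$ rows of $b=c$ equal to $\sqrt{y(t)}\,I$. Here $(x,y)$ solves (6) with $\lambda=a^2$ and $x(0)=y(0)=a^2$. By Lemma 2, it converges exponentially to $(x_*,0)$.

Let $s_0=\varepsilon_0\log d$, with $\varepsilon_0>0$ sufficiently small. On $[0,s_0]$, the distance from $z$ to the reference is $O(d^{-\delta+C\varepsilon_0})$. The first $k$ rows are $O(d^{-\gamma/2+C\varepsilon_0})$. Thus $z(s_0)-z^{(0)}$ is small.

We need a sharper description of the strong rows. The $2kr$ entries of $\hat u_j^\top ZV$ and $\hat v_j^\top Z^\top U$, for $j\le k$, are conditionally Gaussian. Their covariance is $I+O(\max_{j\le k}|z_j|^2)$. Whitening at each step produces standard Gaussian variables that are independent across steps. By (11), $q_j^\pm=b_j\pm c_j$ then changes in one step by

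$$h\,\omega(x)(\pm\lambda_j-x)\,q_j^\pm+\sqrt{2hx/d}\;\omega(x)\,\xi_j^\pm+\mathcal R',$$

where the $\xi_j^\pm$ are independent standard Gaussian row vectors. Until the bounds of the preceding paragraph fail, $\mathcal R'$ has conditional mean $O(hd^{-\gamma/2-\delta+C\varepsilon_0})$ and variance $O(hd^{-1-\delta+C\varepsilon_0})$.

The coefficients of this recursion are deterministic and converge exponentially. Solving it gives, with high probability, $|q_j^-(s_0)|\le d^{-\gamma/2+o(1)}$. For strong $j$ it also gives

$$\rho_j:=\frac{q_j^+(s_0)}{2w_j(s_0)}=\alpha_jd^{\gamma/2}q_j^+(0)+\alpha_j'd^{(\gamma-1)/2}\xi_j+O(d^{-\delta}). \tag{14}$$

Here $\alpha_j,\alpha_j'\asymp1$ are deterministic, and the $\xi_j$ are independent standard Gaussian vectors.

The matrix $\rho$ with these rows has norm at most $d^{o(1)}$. Its smallest singular value is at least $d^{-o(1)}$ with high probability. For $\gamma<1$, this follows from (2) and (13). For $\gamma=1$, first omit the small term in (14). There are at most $r$ rows, so each has distance at least $1/\log d$ from the span of the earlier rows, except with probability $O(1/\log d)$. These distances and the norm bound give the claim, which the small term does not affect.

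System (5) and the bounds of Lemma 1 are invariant under a common orthogonal change of the $r$ inner coordinates. We use this freedom to make $\rho$ lower triangular, with positive diagonal entries $\rho_{jj}=d^{o(1)}$. The rest of the argument is deterministic.

*(2) Induction hypothesis.* Let $E_m$ set the first $m$ coordinates of a row to zero. Say that $(\mathrm I_m)$ holds at time $s$ if:

- $z(s)-z^{(m)}$ is small;
- for each strong $i>m$, both $b_i(s)/w_i(s)$ and $c_i(s)/w_i(s)$ differ from $\rho_iE_m$ by a small amount.

In steps (2)–(4), $m$ is the induction index. Step (1) proves $(\mathrm I_0)$ at $s_0$.

Suppose $(\mathrm I_m)$ holds at a time $s\ge s_0$. Suppose also that $j=m+1$ is strong and that $t_j-s$ is a positive constant multiple of $\log d$. Let $\bar z$ solve (5), starting at time $s$ from $z^{(m)}$ modified by

$$\bar b_{jj}=\bar c_{jj}=\rho_{jj}w_j(s).$$

Only column $j$ of $\bar z$ moves. By Lemma 2, its variable $y$ reaches $y_0$ at time $t_j+o(\log d)$. After that, $\bar z$ converges exponentially to $z^{(m+1)}$.

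Write $\bar P=\bar Q=\operatorname{diag}(\bar x_l)$, so that $\bar x_l\ge x_*$. With these Gram matrices, the equation for any row $i$ is diagonal in the coordinates $(b_i\pm c_i)_l$. Its rates satisfy

$$\omega(\bar x_l)(\pm\lambda_i-\bar x_l)\le\tfrac12\max\{g_i,0\}. \tag{15}$$

For the plus sign and $l>j$, the rate is exactly $g_i/2$.

Let $\mathcal E$ be the running supremum of the distance between the active variables of $z$ and $\bar z$. While $\mathcal E$ is small, (12) and (15) show that weak rows stay small. They also show that each strong row $i>m$ differs from the solution of its diagonal equation, started with both components equal to $w_i(s)\rho_iE_m$, by at most

$$d^{o(1)}(\mathcal E+d^{-\delta})\,w_i(t). \tag{16}$$

The additive noise in Lemma 1 is absorbed here because $w_i(t)\ge d^{-1/2+g_i\varepsilon_0/2}$. For $i=j$, this diagonal solution is row $j$ of $\bar z$, since $\rho$ is lower triangular.

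*(3) Before the transition.* Fix $\varepsilon>0$ and consider $s\le t\le t_j-\varepsilon\log d$. Every row after the $j$th is $O(d^{-\delta})$, with $\delta$ independent of $\varepsilon$, because $w_i(t_j)$ is small for strong $i>j$.

Rows after the $m$th enter the equations for the active variables only quadratically. The active variables of $\bar z$ are within $d^{o(1)}w_j^2$ of those of $z^{(m)}$. Hence their error solves the linear equation with matrix $L_m$, up to an error per unit time of

$$O\big(d^{-\delta}+\mathcal E^2+d^{o(1)}w_j^2(\mathcal E+d^{-\delta})\big).$$

Since $w_j^2\le d^{-g_j\varepsilon}$, Lemma 3 and (12) give

$$\mathcal E\le d^{o(1)}\big(d^{-\delta}+\mathcal E^2+d^{-g_j\varepsilon}\mathcal E\big).$$

Stopping when $\mathcal E$ first exceeds $d^{-\delta/2}$ shows that $\mathcal E\le d^{-\delta+o(1)}$ throughout. Together with (16), this bounds the whole difference $z-\bar z$ by $d^{-\delta+o(1)}$. The exponent $\delta$ does not depend on $\varepsilon$.

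*(4) The transition.* Suppose $t_j<\tau\log d$. Gronwall's inequality extends the last bound to $s'=t_j+\varepsilon\log d$, at the cost of a factor $d^{C\varepsilon}$. Choose $\varepsilon$ so that $C\varepsilon<\delta/2$ and so that $s'$ precedes both $\tau\log d$ and the next transition. Then $z-\bar z$ is small on $[s,s']$, and $z(s')-z^{(m+1)}$ is small.

Estimate (16) now holds up to $s'$ for every strong $i>j$. In its diagonal equation, coordinates $l>j$ grow exactly as $w_i$. Coordinate $j$ has a negative rate from time $t_j+o(\log d)$ onward, because $\bar x_j$ is then close to $\lambda_j>\lambda_i$. That coordinate is therefore small relative to $w_i(s')$. This proves $(\mathrm I_{m+1})$ at $s'$.

*(5) Final loss.* Repeat steps (2)–(4) for every $j$ with $g_j\tau>\gamma$. Step (3) then gives

$$z(\tau\log d)=z^{(m)}+O(d^{-\delta}),$$

with $m$ as in the theorem. If no strong row remains, use the constant reference $z^{(m)}$ in that step.

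The cooldown amplifies errors by at most $e^{C\sqrt{\log d}}=d^{o(1)}$. Since $x_\vartheta\le x_*$, Lemma 2 applies to each column with $\vartheta\omega$ in place of $\omega$. Learned columns converge to $(x,y)=(\lambda_j,\lambda_j-\vartheta\omega(\lambda_j)/2)$, and the others to $(x_\vartheta,0)$. Substituting into

$$\mathcal L=\tfrac12\|\hat\Lambda\|_F^2-\operatorname{tr}(b^\top\hat\Lambda c)+\tfrac12\operatorname{tr}(PQ)$$

gives (8). Finally, $x_\vartheta\to0$ as $\vartheta\to0$, because $\vartheta\omega(x)<2x$ eventually for each fixed $x>0$. ∎

**Proof of Proposition 1.** Take $\varepsilon_0<\theta$. Steps (1)–(3) give $P,Q=x_*I+o(1)$ at time $\theta\log d$. With high probability, $H_B^\top H_B=I+o(1)$ and $U^\top H_B=o(1)$. Thus

$$B^+-B=-\sqrt{hx_*}\,\omega_*\big(H_B+o(1)\big),$$

and likewise for $A$. This gives the principal angles. The two first-order terms of $X^+-X$ are asymptotically orthogonal, and each has norm $(1+o(1))\sqrt{rh}\,x_*\omega_*$. The cross term is $O(h)$. Using $x_*=\omega_*/2$ gives the step norm. ∎

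### B.2 Proofs for Section 4

Let $\Pi_B,\Pi_A$ project onto the current column space of $B$ and row space of $A$. The tangent projection

$$\mathcal T(Y)=Y-(I-\Pi_B)Y(I-\Pi_A)$$

satisfies

$$\|\mathcal T(uv^\top)\|_F^2\le|\Pi_Bu|^2|v|^2+|u|^2|\Pi_Av|^2. \tag{17}$$

For a target $\Delta$, the factor gradients are determined by the known factors and the observation $\mathcal T(\Delta-\sigma Z)$. Let $\mathcal F_n$ be generated by the first $n$ such observations and the algorithm's randomness.

**Proof of Lemma 4.** Conditional on $v$, each observation is an affine function of $u$ plus Gaussian noise. Its design is determined by the past. By induction, $u$ is Gaussian conditional on $(v,\mathcal F_n)$, with some mean $\tilde u_n$ and covariance $\Sigma_n\preceq\nu I$. Define $\tilde v_n=\mathbb E[v\mid u,\mathcal F_n]$ symmetrically, and put

$$m_n=\mathbb E|\tilde u_n|^2+\mathbb E|\tilde v_n|^2.$$

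For $\mathcal F_n$-measurable projectors of rank at most $r'$,

$$\mathbb E\big(|\Pi u|^2+|\Pi'v|^2\big)\le m_n+2r'\nu. \tag{18}$$

The next observation has normalized design $J:u\mapsto(\lambda/\sigma)\mathcal T(uv^\top)$. Gaussian conditioning gives

$$\Sigma_n-\Sigma_{n+1}=\Sigma_nJ^\top(I+J\Sigma_nJ^\top)^{-1}J\Sigma_n .$$

By (17),

$$\operatorname{tr}(\Sigma_n-\Sigma_{n+1})\le\nu^2\|J\|_F^2\le\frac{\lambda^2\nu^2}{\sigma^2}\big(d|\Pi_Av|^2+r|v|^2\big).$$

We have $\mathbb E|\tilde u_n|^2=\mathbb E|u|^2-\mathbb E\operatorname{tr}\Sigma_n$. Add the symmetric bound for $v$, and use (18) with $r'=r$. Since $\sigma^{-2}=hd$,

$$m_{n+1}-m_n\le h\lambda^2\nu^2d^2\,(m_n+2r\nu+2r/d).$$

Iterate from $m_0=|\mathbb Eu|^2+|\mathbb Ev|^2$, and apply (18) with $r'=2r$. ∎

**Proof of Theorem 2.** Let $\Pi$ project onto the sum of the initial and final column spaces of $B$. Its rank is at most $2r$, and

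$$2\mathcal L\ge\|(I-\Pi)O\Delta_*O'^\top\|_F^2=\sum_{j\le k}\lambda_j^2\big(1-|\Pi Ou_j|^2\big).$$

Fix $j$ with $\lambda_j^2\tau<\gamma_j$, and write $u=Ou_j$ and $v=O'v_j$. It suffices to show that $|\Pi u|\to0$ in probability.

Condition on all $Ou_i$ and $O'v_i$ with $i\ne j$. Let $\bar u$ be the projection of $u$ onto the span of $U_0$ and these $Ou_i$. It is determined by the conditioning, since $O$ preserves inner products. The spanning vectors are asymptotically orthonormal, so $|\bar u|^2\le2|U_0^\top u_j|^2$ for large $d$. The vector $u-\bar u$ is uniform on a sphere in the orthogonal complement, which has dimension $d'=d-r-k+1$. Define $\bar v$ in the same way.

Take independent $R,R'>0$ such that $d'R^2$ and $d'R'^2$ are chi-squared with $d'$ degrees of freedom. The vectors

$$u^{\rm G}=\bar u+R(u-\bar u),\qquad v^{\rm G}=\bar v+R'(v-\bar v)$$

satisfy the assumptions of Lemma 4 with $\nu=1/d'$. Consider the experiment in which they replace $u,v$ in the target. In that experiment, at every step, the bound of Lemma 4 is at most $d^{\lambda_j^2\tau-\gamma_j+o(1)}$. This is small.

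The event $|R-1|,|R'-1|\le d^{-1/2}\log d$ has probability tending to one. On it, $|\Pi u|\le2(|\Pi u^{\rm G}|+|\bar u|)$. Hence $|\Pi u|\to0$ in probability in the Gaussian experiment.

To transfer this conclusion, use $u^{\rm G}-u=(1-R^{-1})(u^{\rm G}-\bar u)$ and its counterpart for $v$. On the same event, (17) gives

$$\big\|\mathcal T\big(u^{\rm G}v^{{\rm G}\top}-uv^\top\big)\big\|_F^2\le\frac{C\log^2d}d\Big(|\Pi_Bu^{\rm G}|^2+|\Pi_Av^{\rm G}|^2+|\bar u|^2+|\bar v|^2\Big).$$

Condition on this event, and compare the joint laws of $(u,v,R,R',\mathcal F_T)$ in the two experiments. By the chain rule, the relative entropy of the Gaussian experiment with respect to the original is

$$\frac{\lambda_j^2}{2\sigma^2}\sum_{n<T}\mathbb E^{\rm G}\big\|\mathcal T_n\big(u^{\rm G}v^{{\rm G}\top}-uv^\top\big)\big\|_F^2=O\big(hTd^{-\delta}\log^2d\big)=o(1).$$

Pinsker's inequality gives $|\Pi u|\to0$ in probability in the original experiment. All bounds are uniform in the conditioning, so (9) follows.

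The rotations fix the initial factors and preserve the law of $Z$. If the algorithm commutes with them, its loss has the same law on every rotated task. This proves the last assertion. ∎

### B.3 Proofs for Section 5

**Proof of Theorem 3.** By Theorem 1, $\Phi$ depends on the optimizer only through $\omega_*$. The equation $\omega(x_*)=2x_*$ reads

$$\zeta=\frac{\omega_*}{\varphi(\omega_*/2)}.$$

By (4), this is an increasing bijection of $(0,\infty)$. At response order $p$, it becomes $\zeta/2=(\omega_*/2)^{(3-p)/2}$. This proves (1).

From (7),

$$\lambda_{\rm c}=\omega^\circ+\frac{(\omega_*-\omega^\circ)^2}{2\omega_*}.$$

Thus $\lambda_{\rm c}\ge\omega^\circ$, with equality exactly at $\zeta^\circ$. At equality, the sums defining $\Phi$ and (9) have the same terms. Otherwise, each singular value in $(\omega^\circ,\lambda_{\rm c})$ adds a positive term to $\Phi$. This proves (2) and (3). ∎

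## C Limitations

The results are asymptotic and concern one square layer with isotropic curvature and Gaussian noise. We have not tested the rule on neural networks.

Theorems 1 and 3 require fixed ranks $k\le r$, distinct singular values, and small balanced factors. They do not cover momentum, Adam, PoLoRA or $B_0=0$, although Theorem 2 does. Initializations with constant overlap, which a sufficiently accurate full gradient would provide, lie outside all three theorems.

In our regime, learning requires leaving the initial tangent space. The results therefore do not explain the tangent-restricted experiments of Anonymous (2027).
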